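# Clutter Limits of PiVoT: Sharp Track-loss Thresholds for an Isolated Object at High Frame Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational tracker PiVoT is designed for heavy clutter. We determine how much clutter it tolerates as the frame rate $f$ grows, for one object of known existence, rate and shape, observed through positional Poisson measurements in uniform clutter. The best possible tracker tolerates clutter intensity $f^{1+o(1)}$. PiVoT, run to convergence at every frame, tolerates only $f^{1/2+o(1)}$ for random-walk motion and $f^{3/8+o(1)}$ for constant-velocity motion. The best power-law inflation of its process noise raises the latter exponent to $3/5$. For constant-acceleration motion its tolerance does not grow with $f$. Its error stays small if a frame retains more than a quarter of the clutter-free Fisher information, and fails to stay small if it retains less. We also find the exact leading-order mean-square error at fixed clutter. A tracker with one association pass per frame attains the optimal exponent.

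## I. Introduction

Tracking extended objects from radar point clouds requires separating a few object returns from many false ones. Under the Poisson measurement model [2], coordinate ascent variational inference (CAVI) does this cheaply. It alternates between soft associations and a Kalman update with a weighted pseudo-measurement [3]. PiVoT, by Gan, Li, Godsill, Davies and Hopgood [1], builds a joint detector and tracker on this update and performs very well in cluttered experiments.

These experiments leave open how far the robustness extends. A sensor can compensate for heavier clutter by delivering frames more often, provided that the tracker accumulates weak evidence correctly. We show that PiVoT does not. Its covariance contracts as if the clutter were absent, while its mean receives only the correction that the cluttered data support. This mismatch makes the constant-velocity tracker underdamped and can make the constant-acceleration tracker unstable.

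### A. Related work

The main theorem of [1] concerns the removal of births within one frame. The earlier tracker [3] guarantees convergence of CAVI within a frame, but does not bound its error relative to the posterior. The recent sampler [4] avoids the mean-field approximation. To our knowledge, no track-loss threshold has been proved for the variational recursion.

Overconfidence in a single update is well known. It reflects the gap between complete and observed information [5], and has been studied for variational Bayes [6] and the probabilistic multi-hypothesis tracker [7]. Information reduction factors for clutter appear in [8], [9]. Our benchmark combines such a factor with the score-function update of Masreliez [10].

Rogers [11] analysed track loss through diffusion approximations, and McCulloch and Nahum [12] study phase transitions in tracking a diffusing target. From control theory we borrow the observation that third-order loops become unstable at low gain [13], and energy functions of Lur'e–Popov type [14]. Our stopping arguments are variants of drift analysis [15].

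### B. Contributions

Our main contribution is a set of matching retention and loss bounds for the nonlinear, discrete-time PiVoT recursion, in the single-object setting of Section II. Table I gives the critical exponent $\beta$ for clutter intensity $f^\beta$.

**Table I. Critical clutter exponents as $f\to\infty$.**

| Motion model | PiVoT | PiVoT, supremum over power-law noise inflation | Best tracker |
|---|---|---|---|
| Random walk | $1/2$ | $1$ | $1$ |
| Constant velocity | $3/8$ | $3/5$ | $1$ |
| Constant acceleration | $0$ | $0$ | $1$ |

At fixed clutter, we locate the constant-acceleration threshold and compute the mean-square error. The last column is what information reduction factors predict. We prove it so that the comparison is rigorous.

### C. Paper layout

Section II formulates the problem and Section III explains the loss mechanism. Section IV states the results and Section V concludes. The proofs are in Appendices A–D.

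## II. Problem formulation

### A. Model for measurements and dynamics

**Assumption 1.** There is one object, known to exist and to be detectable at every frame, and there are no births. Its rate $\Lambda$, its shape and the uniform clutter intensity $\lambda$ are known. Measurements are positional. The shape covariance is $I_d$ and the process noise is isotropic.

Rates and shapes are also known in the thousand-object experiment of [1]. Under Assumption 1, Stage 2 of PiVoT always returns existence probability one, so only Stage 1 matters.

Let $m=1,2,3$ denote random-walk, constant-velocity and constant-acceleration motion. The rows of the state $X_n\in\mathbb R^{m\times d}$ are the position and its derivatives. Let $A$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Let $h$ and $b$ be the first and last coordinate vectors. Then

$$X_{n+1}=e^AX_n+\sqrt q\,\Xi_n,\qquad q=f^{-(2m-1)},$$

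where the columns of the $\Xi_n$ are independent $\mathcal N(0,Q)$ vectors and $Q=\int_0^1e^{tA}bb^\top e^{tA^\top}dt$. This is a fixed continuous-time motion sampled at rate $f$, with time measured in frames.

Given the path, the frames are independent Poisson processes on $\mathbb R^d$. Frame $n$ has intensity $\lambda+\Lambda\varphi(y-X_n^\top h)$, where $\varphi$ is the standard Gaussian density. We fix $d$ and $\Lambda$ and let $f\to\infty$.

### B. The PiVoT recursion

We allow PiVoT to assume the process-noise level $q^\alpha$, for a fixed $\alpha\in(0,1]$. The true model is $\alpha=1$, and smaller $\alpha$ inflates the noise. The variational state has mean $\mu_n$ and covariance $\Sigma_n$ in each spatial coordinate. Prediction gives

$$\mu'_{n+1}=e^A\mu_n,\qquad \Sigma'_{n+1}=e^A\Sigma_ne^{A^\top}+q^\alpha Q.$$

Define

$$w_\tau(y)=\frac{\Lambda e^{-\tau}\varphi(y)}{\lambda+\Lambda e^{-\tau}\varphi(y)}.$$

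At convergence, the association and state updates of [1, Section IV-B] satisfy

$$
\begin{aligned}
w_j&=w_\tau(y_j-\mu_n^\top h),\qquad \tau=\tfrac d2h^\top\Sigma_nh,\\
\Sigma_n^{-1}&=(\Sigma_n')^{-1}+\Big(\sum\nolimits_jw_j\Big)hh^\top,\\
\mu_n&=\mu_n'+\Sigma_n'h\sum\nolimits_jw_j\,(y_j-\mu_n^\top h)^\top .
\end{aligned}\tag{1}
$$

Our results hold for every measurable choice of solution of (1), including a global maximiser of the evidence lower bound.

Set $\omega=(q^\alpha\Lambda)^{1/(2m)}$ and $D=\operatorname{diag}(1,\omega,\dots,\omega^{m-1})$. For $m=1,2,3$ respectively, let

$$\bar S=1,\qquad \begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix},\qquad \begin{pmatrix}2&2&1\\2&3&2\\1&2&2\end{pmatrix}.$$

With $k=\bar Sh$, direct calculation gives

$$A\bar S+\bar SA^\top+bb^\top-kk^\top=0.\tag{2}$$

The matrix $\bar A=A-kh^\top$ is Hurwitz, with characteristic polynomial $s+1$, $s^2+\sqrt2s+1$ or $s^3+2s^2+2s+1$.

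The initial state $X_1$ is known. We start PiVoT at $\mu_1'=X_1$ and $\Sigma_1'=(\omega/\Lambda)D\bar SD$, the leading-order covariance of a settled clutter-free track.

### C. Performance criterion

Let $e_n=(X_n-\mu_n')^\top h$ be the predicted position error, in units of object size.

**Definition 1.** A tracker *holds the track* if, for all $r,B>0$,
$$\Pr\Big(\max_{n\le f^B}|e_n|>r\Big)=O(f^{-B}).$$
It *loses the track at radius $R$* if $\Pr(\max_{n\le f^B}|e_n|>R)\to1$ for some $B$. It *loses the track* if this holds for every fixed $R$.

With $N=\lceil f^2\rceil$, we also define the truncated mean-square error
$$\mathrm{MSE}=\frac1{dN}\sum_{n\le N}\mathrm E\min\{|e_n|^2,1\}.$$

## III. Mechanism of track loss

This section introduces the quantities that determine the thresholds and explains their roles informally.

### A. Claimed and actual information

One frame carries Fisher information $\gamma\Lambda I_d$ about the position, where

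$$\gamma=\frac1d\int|y|^2w_0(y)\varphi(y)\,dy\in(0,1).$$

In heavy clutter, $\gamma$ is of order $1/\lambda$. In contrast, (1) adds $\sum_jw_j$ to the precision. At the true position, with $\tau=0$, this sum has mean $\int w_0(\lambda+\Lambda\varphi)=\Lambda$ at every clutter level.

Define the scaled error and covariance by
$$Z_n=D^{-1}(X_n-\mu_n'),\qquad S_n=(\Lambda/\omega)D^{-1}\Sigma_n'D^{-1}.$$
Put $u_n=\Lambda^{-1}\sum_jw_j(y_j-\mu_n^\top h)$ and $s_n=\Lambda^{-1}\sum_jw_j$. Since $D^{-1}AD=\omega A$, the recursion becomes

$$Z_{n+1}=e^{\omega A}\big(Z_n-\omega S_nh\,u_n^\top\big)+\omega\xi_n,\tag{3}$$

$$S_{n+1}=e^{\omega A}\Big(S_n-\frac{\omega s_nS_nhh^\top S_n}{1+\omega s_nh^\top S_nh}\Big)e^{\omega A^\top}+\omega bb^\top+O(\omega^2).\tag{4}$$

Here $\xi_n$ is fresh centred Gaussian noise. Its columns are independent with covariance $(\chi/\Lambda)(bb^\top+O(\omega))$, where $\chi=q^{1-\alpha}$.

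### B. Energy balance

To leading order, the mean of $u_n$ is $\psi(e_n)$, where

$$\psi(x)=\int y\,w_0(y)\varphi(y-x)\,dy .$$

Integration by parts gives $\psi=\nabla U$, with

$$U(x)=\int\log\big(1+\Lambda\varphi(y)/\lambda\big)\,[\varphi(y)-\varphi(y-x)]\,dy.$$

Write $z_1,\dots,z_m$ for the rows of $z\in\mathbb R^{m\times d}$. A dot denotes differentiation along $\dot z=Az-k\psi(z_1)^\top$. With $\psi=\psi(z_1)$, the following identities are exact:

$$
\begin{aligned}
V_1&=\tfrac12|z_1|^2, &\dot V_1&=-z_1\cdot\psi,\\
V_2&=\tfrac12|z_2|^2+U(z_1), &\dot V_2&=-\sqrt2\,|\psi|^2,\\
V_3&=\tfrac14|z_2|^2-\tfrac12z_1\cdot z_3+\tfrac12|z_3|^2+U(z_1),\quad &\dot V_3&=\tfrac12z_1\cdot\psi-2|\psi|^2.
\end{aligned}\tag{5}
$$

Near zero, $\dot V_m\approx-\delta_m|z_1|^2$, where

$$\delta_1=\gamma,\qquad\delta_2=\sqrt2\gamma^2,\qquad\delta_3=\tfrac12\gamma(4\gamma-1).$$

Noise supplies energy at rate $\omega H_m$, where

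$$H_m=\frac d{2\Lambda}(\chi+\gamma+c_m\gamma^2),\qquad(c_1,c_2,c_3)=(0,2,4).$$

The track should therefore survive when $\omega H_m$ is much smaller than $\delta_m$. For constant velocity the dissipation is quadratic in $\gamma$. For constant acceleration it changes sign at $\gamma=1/4$.

## IV. Theoretical analysis

This section states the results. All are in the setting of Section II, including Assumption 1, with $f\to\infty$.

**Theorem IV.1 (Growing clutter).** *Let $\lambda=f^\beta$ with $\beta>0$, let $\alpha\in(0,1]$, and define*

$$\beta_1=1-\frac\alpha2,\qquad\beta_2=\min\Big\{\frac{3\alpha}4,\ \frac32-\frac{9\alpha}8\Big\},\qquad\beta_3=0.$$

*PiVoT holds the track if $\beta<\beta_m$ and loses it if $\beta>\beta_m$.*

*Remark 1.* At $\alpha=1$ the exponents are $1/2$, $3/8$ and $0$. The largest value of $\beta_2$ is $3/5$, attained at $\alpha=4/5$.

*Remark 2.* The reported covariance gives no warning. By Lemma B.2, with high probability $S_n=\bar S+o(1)$ throughout any polynomial horizon, even after the track is lost.

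**Theorem IV.2 (Fixed clutter).** *Fix $\lambda>0$ and $\alpha\in(0,1]$.*

1. *If $m\le2$, or if $m=3$ and $\gamma>1/4$, then PiVoT holds the track.*
2. *If $m=3$ and $\gamma<1/4$, then PiVoT loses the track at some radius $R>0$. Any prescribed radius is exceeded in this sense if $\lambda$ is large enough.*
3. *In case 1 with $\alpha=1$,*

$$\frac{\Lambda}{\omega}\,\mathrm{MSE}\ \longrightarrow\ \frac{1+\gamma}{2\gamma},\qquad\frac{1+\gamma+2\gamma^2}{2\sqrt2\,\gamma^2},\qquad\frac{1+\gamma+4\gamma^2}{\gamma(4\gamma-1)}$$

*for $m=1,2,3$ respectively.*

*Remark 3.* In the plane, let $\kappa=\Lambda/(2\pi\lambda)$ be the ratio of the object's peak intensity to the clutter intensity. Polar coordinates give
$$\gamma=1-\frac1\kappa\int_0^\kappa\frac{\log(1+x)}x\,dx,$$
so $\gamma=1/4$ at $\kappa\approx1.65$. Instability thus occurs even for objects that are brighter than the clutter and produce arbitrarily many returns.

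For comparison, set $\omega_*=(q\gamma\Lambda)^{1/(2m)}$ and $D_*=\operatorname{diag}(1,\dots,\omega_*^{m-1})$. The *one-pass tracker* uses the same initial mean and mean prediction as PiVoT, and replaces (1) by

$$\mu_n=\mu_n'+\frac{\omega_*}{\gamma\Lambda}D_*k\sum\nolimits_jw_0(y_j-\mu_n'^\top h)\,(y_j-\mu_n'^\top h)^\top.\tag{6}$$

Its gain is the leading-order Kalman gain for information $\gamma\Lambda$ per frame.

**Proposition IV.3 (Benchmark).** *For $\lambda=f^\beta$, the one-pass tracker holds the track if $0<\beta<1$, and every tracker loses it if $\beta>1$. For every fixed $\lambda>0$, the one-pass tracker holds the track and has $\mathrm{MSE}\sim k_1\omega_*/(\gamma\Lambda)$.*

*Remark 4.* For constant velocity, fixed clutter and $\alpha=1$, replacing (1) by (6) divides the asymptotic error by
$$\frac{1+\gamma+2\gamma^2}{4\gamma^{5/4}}.$$
This factor is about $1.06$ at $\gamma=2/3$ and about $5$ at $\gamma=0.1$. It is unbounded as $\gamma\to0$.

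## V. Conclusion

For an isolated object at high frame rates, PiVoT tolerates polynomially less clutter than the data allow. For constant-velocity and constant-acceleration motion, no power-law inflation of the process noise closes the gap. Setting the gain from the actual information does close it, with one association pass per frame.

These results are asymptotic and do not contradict the experiments in [1], whose comparative simulations have normalised process noise $q=1/32$ or $1/4$. We have not treated the boundary cases, learned rates and shapes, Doppler measurements, interacting objects or reacquisition through births.

## Appendix A. Preliminary lemmas

This appendix fixes notation and proves two auxiliary lemmas. Throughout, $f$ is sufficiently large. We use the following conventions.

- $\mathrm E_n$ is expectation given $X_1,\dots,X_n$ and frames $1,\dots,n-1$. Increments are $\Delta Y_n=Y_{n+1}-Y_n$.
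- $Y=O_*(x)$ means $(\mathrm E_n|Y|^p)^{1/p}\le C_px$ for every $p\ge1$.
- $x\ll y$ means $x/y=O(f^{-c})$ for some $c>0$.
- A statement holds *with overwhelming probability* (w.o.p.) if, for every $B$, it holds over the first $f^B$ frames with probability $1-O(f^{-B})$.
- Matrix norms are Frobenius norms, and $\nu=\chi+\gamma\le2$.

Constants never depend on $f$ or $n$. The estimates in Lemmas A.1, B.1 and B.3 are uniform over $\lambda$ bounded away from zero.

**Lemma A.1.** *We have $\gamma\asymp1/\lambda$. The derivatives of $U$ up to order four are $O(\gamma)$, and $\nabla^2U(x)=\gamma I_d+O(\gamma\min\{1,|x|^2\})$. Moreover, $\psi(x)=g(x)x$ for a scalar function $g$ with*

$$\gamma\exp(-|x|^2/2)\le g(x)\le C\gamma,\qquad g(x)=\gamma(1+O(|x|^2)).$$

*Proof.* The first claim follows from $w_0\asymp\varphi/\lambda$. Since $\log(1+\Lambda\varphi/\lambda)\le C\gamma$, differentiation under the integral bounds the derivatives of $U$. The function $U$ is radial and $\nabla^2U(0)=\gamma I_d$, so Taylor's theorem gives everything except the lower bound on $g$. For that bound, symmetrising in $y$ gives

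$$x\cdot\psi(x)=e^{-|x|^2/2}\int(x\cdot y)\sinh(x\cdot y)\,w_0\varphi\,dy\ge\gamma|x|^2e^{-|x|^2/2}.\qquad\blacksquare$$

**Lemma A.2.** *Let $W_n$ be adapted, with $W_1=0$, and let $T$ be a stopping time.*

*(i) Let $0<\rho\le1$ and $\varepsilon\ll1$. Whenever $n<T$ and $W_n<1$, suppose that $\Delta W_n=O_*(\sqrt{\rho\varepsilon})$, and that $\mathrm E_n\Delta W_n\le-\rho$ if also $W_n>1/2$. Then w.o.p. $W_n<1$ for all $n\le T$.*

*(ii) Whenever $n<T$, suppose that $|W_n|\le f^C$, $\Delta W_n=O_*(f^C)$ and $\mathrm E_n\Delta W_n\ge f^{-C}$. Then $\Pr(T>f^B)\to0$ for some $B$.*

*Proof.* (i) Stop at $T$ or on reaching $1$. Put $Y_n=(W_n-\frac12)_+$. For $p\ge3$, Taylor's theorem gives, before stopping,

$$\mathrm E_n\Delta(Y_n^p)\le-p\rho Y_n^{p-1}+C_p\rho\varepsilon Y_n^{p-2}+C_p\varepsilon^{p/2}\le C_p'\varepsilon^{p/2}.$$

The last step holds because the first two terms have positive sum only if $Y_n=O(\varepsilon)$. The probability of reaching $1$ by time $f^B$ is therefore $O(f^B\varepsilon^{p/2})$. Take $p$ large.

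(ii) For an integer $L$, summing the drift and bounding the last increment by its maximum gives

$$Lf^{-C}\Pr(T>L)\le\mathrm EW_{T\wedge(L+1)}\le f^C+\mathrm E\max_{n\le L,\,n<T}|\Delta W_n|=O(f^C\sqrt L).$$

Take $L=\lfloor f^B\rfloor$ with $B>4C$. ∎

## Appendix B. Analysis of the CAVI recursion

This appendix controls one frame, then the covariance, and finally the energy.

**Lemma B.1.** *Suppose $|S_n-\bar S|\le1$, and put $\epsilon_n=\omega+\gamma\min\{1,|e_n|^2\}$. Every solution of (1) satisfies*

$$u_n=O_*(\sqrt\gamma),\qquad\mathrm E_nu_n=\psi(e_n)+O(\omega\gamma),\qquad\mathrm E_n|u_n|^2=\frac{d\gamma}\Lambda(1+O(\epsilon_n)),$$

$$s_n=1+O_*(\sqrt\gamma+\omega),\qquad\mathrm E_ns_n=1+O(\epsilon_n).$$

*Proof.* Move the origin to the predicted position, so that the frame has intensity $\lambda+\Lambda\varphi(y-e_n)$. For $t\in\mathbb R^d$ and $\tau\in[0,1]$, define

$$u(t,\tau)=\frac1\Lambda\sum_j(y_j-t)w_\tau(y_j-t),\qquad s(t,\tau)=\frac1\Lambda\sum_jw_\tau(y_j-t).$$

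Symmetry and the identity $\lambda w_\tau=\Lambda e^{-\tau}\varphi(1-w_\tau)$ give

$$
\begin{aligned}
\mathrm E_nu(t,\tau)&=\int y\,w_\tau(y)\varphi(y+t-e_n)\,dy,\\
\mathrm E_ns(t,\tau)&=e^{-\tau}+\int w_\tau(y)[\varphi(y+t-e_n)-e^{-\tau}\varphi(y)]\,dy.
\end{aligned}\tag{7}
$$

*Uniform bounds.* Let $\Phi=(u,s-e^{-\tau})$. The function $w_\tau(y)$ and each of its derivatives are $O(\gamma e^{-|y|^2/4})$. Hence each component of $\Phi$, and each of its derivatives, has mean $O(\gamma)$. By Campbell's formula, its $p$-th cumulant is $O(\lambda\gamma^p)=O(\gamma^{p-1})$ for $p\ge2$. It is therefore $O_*(\sqrt\gamma)$, uniformly in $t$, $\tau$ and $e_n$.

Sobolev's inequality gives the same bound for the supremum of $|\Phi|+|\nabla\Phi|$ on any unit cube. Summing weighted $p$-th powers over cubes, for $p>2d$, we obtain

$$G:=\sup_{t,\tau}\frac{|\Phi|+|\nabla\Phi|}{(1+|t|)^{1/2}}=O_*(\sqrt\gamma).\tag{8}$$

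*Location of the fixed points.* With $\sigma=h^\top S_nh$, equation (1) reads

$$t=\omega\sigma u(t,\tau),\qquad\tau=\Theta(s(t,\tau)),\qquad\Theta(s):=\frac{d\omega\sigma}{2\Lambda(1+\omega\sigma s)}.$$

Sublinear growth in (8) and Brouwer's theorem give a solution almost surely. The same existence argument works for any $S_n$, on a longer $\tau$-interval.

Every solution has $\tau=O(\omega)$ and $|t|\le\omega\sigma G+(\omega\sigma G)^2=O_*(\omega\sqrt\gamma)$. Let $\tau_0=O(\omega)$ solve $\tau_0=\Theta(e^{-\tau_0})$. This value does not depend on the current frame. Since $\Theta$ is $O(\omega^2)$-Lipschitz on $[0,\infty)$,

$$|\tau-\tau_0|\le C\omega^2\big(|s(t,\tau)-e^{-\tau}|+|\tau-\tau_0|\big),$$

and so $\tau-\tau_0=O_*(\omega^2\sqrt\gamma)$. Now (8) yields

$$u_n=u(0,\tau_0)+O_*(\omega\gamma)=u(0,0)+O_*(\omega\sqrt\gamma),\qquad s_n=s(0,0)+O_*(\omega).$$

*Moments.* By (7), $\mathrm E_nu(0,\tau_0)=\psi(e_n)+O(\omega\gamma)$. Also,

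$$\mathrm E_n|u(0,0)|^2=\frac{d\gamma}\Lambda+|\psi(e_n)|^2+\frac1\Lambda\int|y|^2w_0^2\,[\varphi(y-e_n)-\varphi(y)]\,dy.$$

This last integral and $\mathrm E_ns(0,0)-1$ are even functions of $e_n$ that vanish at zero. They and their derivatives are $O(\gamma^2)$ and $O(\gamma)$ respectively. The remaining claims follow. ∎

For a radius $R\in(0,\infty]$, define

$$\theta=C_0\big(\gamma\min\{1,R^2\}+\omega+(\omega\gamma)^{1/3}\big),\qquad T_R=\inf\{n:|e_n|>R\},$$

and let $T$ be the first time that $|e_n|>R$ or $|S_n-\bar S|>\theta$.

**Lemma B.2.** *There are $C_0\ge1$ and $\theta_0\in(0,1]$, independent of $R$ and uniform over $\lambda$ bounded away from zero, with the following property. If $\theta\le\theta_0$, then w.o.p. $|S_n-\bar S|\le\theta$ for all $n\le T_R$.*

*Proof.* Put $\Gamma_n=S_n-\bar S$ and $\mathcal L\Gamma=\bar A\Gamma+\Gamma\bar A^\top$. While $|\Gamma_n|\le\theta$, equations (2) and (4) give

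$$\Delta\Gamma_n=\omega\big[\mathcal L\Gamma_n-\Gamma_nhh^\top\Gamma_n+(1-s_n)S_nhh^\top S_n\big]+O_*(\omega^2).$$

For $n<T_R$, Lemma B.1 shows that this increment is $O_*(\omega(\theta+\sqrt\gamma))$ and has mean $\omega\mathcal L\Gamma_n+O(\omega\theta(\theta+1/C_0))$.

The operator $\mathcal L$ is Hurwitz. Choose a quadratic form $\mathcal W(\Gamma)\ge|\Gamma|^2$ whose derivative along $\mathcal L$ is at most $-c\mathcal W$. Set $W_n=\mathcal W(\Gamma_n)/\theta^2$ and

$$\varepsilon=\omega(1+\gamma/\theta^2)\le\omega+(\omega\gamma)^{1/3}\ll1.$$

When $W_n<1$, we have $\Delta W_n=O_*(\sqrt{\omega\varepsilon})$ and

$$\mathrm E_n\Delta W_n\le-c\omega W_n+C\omega(\theta+1/C_0+\varepsilon).$$

For large $C_0$ and small $\theta_0$, Lemma A.2(i) applies with $\rho\asymp\omega$. ∎

**Lemma B.3.** *Suppose $\theta\le\theta_0$. Let $J(z)=\sum_{i<m}z_i\cdot z_{i+1}$ and $V=V_m+a\gamma J$, with $|a|\le1$. For $n<T$ and $z=Z_n$,*

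$$\mathrm E_n\Delta V=\omega\dot V+\omega^2H_m\big(1+O(\theta+|a|)\big)+O\big(\omega\theta\gamma|z_1||\nabla V|+\omega^2\gamma\mathcal E\big),\tag{9}$$

*where $\mathcal E=|\nabla V|+|z||Az|+\sqrt\gamma\,|z|$. The constants do not depend on $R$.*

*Proof.* Write $V=V^0+V^1$, where $V^0$ is the explicit quadratic part of $V_m$ in (5). Direct differentiation shows that $V^0$ is invariant under $z\mapsto e^{tA}z$. By Lemma A.1, $|\nabla V^1|\le C\gamma|z|$, and the second and third derivatives of $V^1$ are $O(\gamma)$. We expand the three operations in (3) separately.

*Correction.* Let $z^+=z-\omega S_nhu_n^\top$. By Lemma B.1, the first-order term of $V(z^+)-V(z)$ has mean

$$-\omega\nabla V\cdot k\psi^\top+O\big((\omega\theta\gamma|z_1|+\omega^2\gamma)|\nabla V|\big).$$

For each $m$ we have $V^0(ku^\top)=\frac12|u|^2$, and $c_m=k_1^2$ for $m\ge2$. The second-order term therefore has mean

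$$\omega^2\frac{d\gamma}{2\Lambda}(1+c_m\gamma)\big(1+O(\theta+|a|)\big).$$

The remainder has mean $O(\omega^3\gamma)$.

*Prediction.* Only $V^1$ changes, so

$$V(e^{\omega A}z^+)-V(z^+)=\omega\nabla V^1(z^+)\cdot Az^++O(\omega^2\gamma|z^+||Az^+|).$$

Since $z^+-z=O_*(\omega\sqrt\gamma)$ and $\nabla V^0\cdot Az=0$, this has mean $\omega\nabla V\cdot Az+O(\omega^2\gamma\mathcal E+\omega^3\gamma)$.

*Process noise.* The noise is centred, and the Hessian of $V$ in $z_m$ is $I_d$ everywhere. The rest of the Hessian is bounded and meets only the $O(\omega\chi)$ part of the covariance of $\xi_n$. The mean change is thus $\omega^2\frac{d\chi}{2\Lambda}(1+O(\omega))$.

Adding these terms and using $\omega\le\theta$ proves (9). ∎

## Appendix C. Proof of Theorems IV.1 and IV.2

Set $\ell=\gamma$ if $m=2$, and $\ell=1$ otherwise. For $\lambda=f^\beta$,

$$\omega\asymp f^{-\alpha(2m-1)/(2m)},\qquad\chi=f^{-(1-\alpha)(2m-1)},\qquad\gamma\asymp f^{-\beta}.$$

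For $m\le2$, it follows that $\beta<\beta_m$ is equivalent to $\omega\nu\ll\gamma\ell$, and that $\beta>\beta_m$ is equivalent to $\gamma\ell\ll\omega\nu$. At fixed $\lambda$ the first relation always holds.

We also need $\dot J$. For $m=2$ it equals $|z_2|^2-\sqrt2g\,z_1\cdot z_2-g|z_1|^2$. For $m=3$ it equals $|z_2|^2+|z_3|^2+O(|z_1||z|)$. For $m=1$ it vanishes. In every case,

$$\dot J\ge\tfrac12|Az|^2-C\ell|z_1|^2.\tag{10}$$

### 1) Holding the track

Assume $\omega\nu\ll\gamma\ell$. If $m=3$, assume also that $\gamma>1/4$ is fixed. Take $R=r$ small and put

$$V=V_m-a\gamma J,\qquad\|z\|^2=\ell|z_1|^2+|Az|^2.$$

For a small constant $a>0$, Lemma A.1, (5) and (10) give, on $|z_1|\le2r$,

$$c_0\|z\|^2\le V\le C\|z\|^2,\qquad|\nabla V|\le C\|z\|,\qquad\dot V\le-c\gamma\|z\|^2.$$

The constants are independent of small $r$. For $m=3$ we used that $\gamma|z_1|^2-z_1\cdot z_3+|z_3|^2$ is positive definite when $\gamma>1/4$.

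The ratio $\theta/\sqrt\ell$ is $O(r^2)+o(1)$. For $m=2$ this uses $\omega\ll\gamma$, which follows from $\omega\nu\ll\gamma^2$. The term $\omega\theta\gamma|z_1||\nabla V|$ in (9) is at most $C\omega\gamma(\theta/\sqrt\ell)\|z\|^2$, so $\omega\dot V$ absorbs it.

Let $W_n=V(Z_n)/(c_0\ell r^2)$. If $n<T$ and $W_n<1$, then $|z|=O(1)$ and $|Az|+|\nabla V|=O(\sqrt\ell)$. Hence

$$\mathrm E_n\Delta V\le-c\omega\gamma V+C\omega^2\nu.\tag{11}$$

Correction and process noise change $V$ by $O_*(\omega\sqrt{\nu\ell}+\omega^2\nu)$, and prediction changes it by $O_*(\omega\gamma\sqrt\ell)$. Thus $\Delta W_n=O_*(\omega\sqrt{\nu/\ell})$. Lemma A.2(i) applies with $\rho\asymp\omega\gamma$ and $\varepsilon=\omega\nu/(\gamma\ell)$. So w.o.p. $W_n<1$ for all $n\le T$.

Suppose that $T$ occurs within the horizon. By Lemma B.2, w.o.p. $|e_T|>r$. The increments of $Z_n$ before $T$ are $O_*(\omega)$, so w.o.p. also $|e_T|\le2r$. These bounds imply $W_T>1$, a contradiction. This proves the holding claims of both theorems.

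### 2) Loss for $m=1,2$

Assume $\gamma\ell\ll\omega\nu$, so that $\gamma\ll1$. Use Lemmas B.2 and B.3 with infinite radius. Then $\theta\to0$, and w.o.p. $T$ does not occur within the horizon. All processes below are also stopped at $T$. Fix a finite target radius $R$ and take $V=V_m$.

For $m=1$ and $|z_1|\le R$, equation (9) gives

$$\mathrm E_n\Delta V\ge c\omega^2\nu-C\omega\gamma\ge\tfrac c2\omega^2\nu.$$

Lemma A.2(ii) proves loss at radius $R$.

For $m=2$, put $v=(\omega\nu)^{1/4}$. Then $v\ll1$, $\gamma\ll v^2$ and $\omega\gamma\le v^4$. On the region $|z_1|\le R$, $|z_2|\le v$, both $|\nabla V|$ and $\mathcal E$ are $O(v)$. Therefore

$$|\dot V|\le C\gamma^2\ll v^4,\qquad\theta\gamma v\le C(\gamma^2v+v^5+v^{13/3})\ll v^4,\qquad\omega\gamma\mathcal E\ll v^4.$$

Equation (9) now gives $\mathrm E_n\Delta V\ge c\omega v^4$. By Lemma A.2(ii), with probability tending to one the process leaves this region at a polynomially bounded time $n_0$.

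If $|e_{n_0}|>R$, we are done. Otherwise the second row $p$ of $Z_{n_0}$ has $|p|>v$. Write (3) as

$$Z_{n+1}=e^{\omega A}Z_n+\zeta_n.$$

By Lemma B.1, $\mathrm E_n\zeta_n=O(\omega\gamma)$ and $\mathrm E_n|\zeta_n|^2=O(\omega v^4)$. Consider the next $K=\lceil4R/(\omega v)\rceil$ frames. By Doob's inequality, the partial sums of the $\zeta_n$ over these frames are uniformly $O(\gamma/v)+O_P(v^{3/2})=o_P(v)$. The second row therefore stays at $p+o_P(v)$, and

$$e_{n_0+K}-e_{n_0}=K\omega p+o_P(1).$$

Since $|K\omega p|\ge4R$, we have $|e_{n_0+K}|>R$ with probability tending to one.

### 3) Loss for $m=3$

We treat two cases together:

- (a) $\gamma<1/4$ is fixed and $R$ is small.
- (b) $R$ is arbitrary and $\gamma$ lies below a small constant depending on $R$. This includes $\lambda=f^\beta$.

In either case, Lemma A.1 gives $c\gamma\le g\le\frac14-c$ on $|z_1|\le R$. Take $V=V_3+a\gamma J$ with $a>0$ small. By (5) and (10),

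$$\dot V\ge\tfrac12g(1-4g)|z_1|^2+a\gamma\big(\tfrac12|Az|^2-C|z_1|^2\big)\ge c\gamma|z|^2.$$

The constants $a,c$ are independent of small $R$ in case (a), and of small $\gamma$ in case (b). We can therefore make $\theta$ as small as needed after choosing them.

The final error term in (9) is at most

$$C\omega\theta\gamma|z|^2+C\omega^2\gamma(|z|+|z|^2)\le C'\omega\gamma(\theta+\sqrt\omega)|z|^2+C'\omega^{5/2}\gamma.$$

Consequently $\mathrm E_n\Delta V\ge c\omega^2\nu$ for $n<T$. By Lemmas A.2(ii) and B.2, with probability tending to one there is a polynomially bounded first time $n_0$ at which $|e_{n_0}|>R$ or $|Z_{n_0}|>\omega^{-3}$.

Suppose that $|e_{n_0+i}|\le R$ for $i=0,1,2$. Lemmas B.1 and B.2 show that $\zeta_{n_0}$ and $\zeta_{n_0+1}$ are $o_P(1)$. Thus $z=Z_{n_0}$ satisfies

$$\big|z_1+i\omega z_2+\tfrac12i^2\omega^2z_3\big|\le R+o_P(1),\qquad i=0,1,2.$$

Taking differences gives $|z|=O(\omega^{-2})$, which contradicts the definition of $n_0$. Hence the track is lost at radius $R$. This completes Theorem IV.1 and part 2 of Theorem IV.2.

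### 4) Mean-square error

Return to the setting of part 1), with fixed $\lambda$ and $\alpha=1$, so that $\chi=1$. Let $T'$ be the minimum of $T$, $N+1$ and the first time that $W_n\ge1$. Then $\Pr(T'\le N)=O(f^{-B})$ for every $B$. Write

$$\langle Y\rangle=N^{-1}\mathrm E\sum_{n<T'}Y_n.$$

Before $T'$, the state is bounded and its increments are $O_*(\omega)$, so $\mathrm E|Z_{T'}|^2=O(1)$. Telescoping shows that $\langle\Delta V\rangle$ and $\langle\Delta V_m\rangle$ are $O(1/N)=o(\omega^2)$.

Averaging (11) gives $\langle|Z|^2\rangle\le C\omega$, with $C$ independent of $r$. Hence $\langle\mathcal E\rangle=O(\sqrt\omega)$. Next, average (9) with $a=0$, using $\dot V_m=-\delta_m|z_1|^2(1+O(r^2))$. This gives

$$\delta_m\langle|e|^2\rangle=\omega\big(H_m+O(r^2)+o(1)\big).$$

Finally, $d\cdot\mathrm{MSE}=\langle|e|^2\rangle+O(f^{-B})$. Letting $f\to\infty$ and then $r\to0$ yields $\mathrm{MSE}\sim\omega H_m/(d\delta_m)$, which is part 3 of Theorem IV.2. ∎

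## Appendix D. Proof of Proposition IV.3

*Holding the track.* Scale the error of (6) by $D_*^{-1}$. It satisfies

$$Z_{n+1}=e^{\omega_*A}\big(Z_n-\omega_*\gamma^{-1}k\,u(0,0)^\top\big)+\omega_*\xi_n,$$

where the columns of $\xi_n$ have covariance $(bb^\top+O(\omega_*))/(\gamma\Lambda)$. The moments of $u(0,0)$ were computed in the proof of Lemma B.1. For $|Z_n|\le r$ with $r$ small, they give

$$\mathrm E_n\Delta Z_n=\omega_*\bar AZ_n+O\big(\omega_*(r^2+\omega_*)|Z_n|\big),\qquad\Delta Z_n=O_*(\omega_*/\sqrt\gamma).$$

Choose a quadratic Lyapunov function $\mathcal W(z)\ge|z|^2$ for $\bar A$. Apply Lemma A.2(i) to $\mathcal W(Z_n)/r^2$, with $\rho\asymp\omega_*$ and

$$\varepsilon=\omega_*/\gamma\asymp(\lambda/f)^{(2m-1)/(2m)}.$$

We have $\varepsilon\ll1$ both for $\beta<1$ and for fixed $\lambda$, so the track is held.

*Mean-square error.* At fixed $\lambda$, averaging the drift of $\mathcal W$ as in Appendix C gives $\langle|Z|^2\rangle=O(\omega_*)$. Let $P$ solve $\bar A^\top P+P\bar A=-hh^\top$. Averaging the increments of $\operatorname{Tr}(Z_n^\top PZ_n)$ gives

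$$\langle|e|^2\rangle=\frac{d\omega_*}{\gamma\Lambda}\big(k^\top Pk+b^\top Pb+O(r^2)+o(1)\big).$$

By (2), $kk^\top+bb^\top=-\bar A\bar S-\bar S\bar A^\top$. Hence $k^\top Pk+b^\top Pb=h^\top\bar Sh=k_1$. Let $f\to\infty$ and then $r\to0$.

*Converse.* Let $\beta>1$ and $n=\lceil f^{(1+\beta)/2}\rceil$. Given the path, the Kullback–Leibler divergence of one frame from pure clutter is

$$\int\big[(\lambda+\Lambda\varphi)\log(1+\Lambda\varphi/\lambda)-\Lambda\varphi\big]\le\frac{\Lambda^2}\lambda\int\varphi^2.$$

By Pinsker's inequality, the joint law of the path and the first $n$ frames is within total variation $O(\sqrt{n/\lambda})=o(1)$ of a law under which they are independent. Under that law, the position at frame $n$ is independent of any estimate. It is Gaussian with variance of order $(n/f)^{2m-1}\to\infty$. The probability that it lies within any fixed radius of the estimate therefore tends to zero. ∎
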